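\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}
\usepackage{url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal N}
\newcommand{\done}{\hfill{$\square$}}

\begin{document}

\title{Observability of Boolean Control Networks:\\ A Pigeonhole Proof of the Weiss--Margaliot Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weiss and Margaliot showed that a Boolean control network whose outputs are state-variables is observable if its dependency graph has two properties, called~$P_1$ and~$P_2$. Their proof covers the graph by disjoint paths using an algorithm, and verifies the algorithm by a case analysis. We give a proof that needs neither the paths nor the algorithm. It rests on the fact that an injective map of a finite set into itself is a permutation. The proof also shows that, under~$P_1$ and~$P_2$, a network with~$n$ state-variables, $m$ of them measured, is observable on the time interval~$[0,n-m]$.
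\end{abstract}

\section{Introduction}

A Boolean network~(BN) evolves in discrete time, and each of its state-variables~(SVs) takes one of two values. Such networks have long served as models of gene regulation~\cite{kauffman}. Adding Boolean inputs gives a Boolean control network~(BCN).

Usually only some SVs can be measured, and one asks whether the measurements determine the initial state. This property, observability, has exact characterizations in terms of the~$2^n$ states of a network with~$n$ SVs~\cite{FV}, but deciding it is NP-hard~\cite{LME}. Conditions that can be read from the much smaller dependency graph are therefore useful.

Weiss and Margaliot found two graph properties that together characterize observability of conjunctive BNs~\cite{WMcbn}. They then proved that these properties,~$P_1$ and~$P_2$, suffice for observability of any BCN whose outputs are SVs~\cite[Thm.~1]{WM}. Zhu et al.~\cite{Zhu} quote this criterion and base a sensor design method on it.

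The only proofs of the criterion known to us are those in~\cite{WMcbn,WM}, and they follow the same plan. An algorithm traces disjoint ``observed paths'' backward from the outputs. To show that it misses no node, one walks forward from that node, distinguishes cases according to whether the walk meets an output or closes a cycle, and in the latter case starts a second walk from an exit of the cycle. The initial state is then read along the paths.

Here we consider all the nodes whose values do not propagate to an output at once. If there are any, then~$P_1$ yields a permutation of them, and no cycle of this permutation can have the exit that~$P_2$ demands. This one step replaces the algorithm, the decomposition and both walks.

The relation~$\mapsto$ used below and the recovery of an SV from a delayed output are taken from~\cite{WMcbn,WM}. Asking that every node reach a sensor is a familiar idea in graphical approaches to observability (see, e.g.,~\cite{LSB}). The pigeonhole fact is classical, and a version for digraphs is the subject of Dijkstra's note~\cite{EWD}. Our contribution is its use to shorten the proof.

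Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} proves the criterion and then derives an observer from the proof.

\section{Preliminaries}\label{sec:pre}

\subsection{Boolean Control Networks}

Write~$[i,j]$ for the set of integers from~$i$ to~$j$, and~$\oplus$ for addition modulo~$2$. As in the main theorem of~\cite{WM}, the networks under study are
\begin{align}\label{eq:bcn}
X_i(k+1)&=f_i(X(k),U(k)), & i&\in[1,n],\nonumber\\
Y_j(k)&=X_j(k), & j&\in[1,m],
\end{align}
with state~$X(k)\in\{0,1\}^n$, input~$U(k)\in\{0,1\}^p$, and arbitrary Boolean functions~$f_i$. The SVs~$X_1,\dots,X_m$ are called \emph{directly observable}.

\subsection{Observability}

We use the notion of observability adopted in~\cite{WM}, which comes from~\cite{FV}.

\begin{definition}
The BCN~\eqref{eq:bcn} is \emph{observable on}~$[0,N]$ if, under each control sequence, distinct initial states produce distinct output sequences~$Y(0),\dots,Y(N)$. It is \emph{observable} if this holds for some~$N\geq0$.
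\end{definition}

\subsection{Dependency Graph}

The \emph{dependency graph}~$G$ has one node for each SV and each input. It has an arc from a node~$v$ to~$X_j$ when~$f_j$ really depends on~$v$, that is, when flipping~$v$ changes~$f_j$ for some values of the other variables. Let~$\N_{in}(w)$ be the set of in-neighbors of~$w$, inputs included. Cycles are directed and have no repeated nodes.

For distinct SVs~$v$ and~$w$, we say that~$v$ \emph{points to}~$w$, and write~$v\mapsto w$, if~$\N_{in}(w)=\{v\}$. Thus \emph{at most one node points to any given node}. If~$X_i\mapsto X_j$, then~$f_j$ is a non-constant function of~$X_i$ alone. Hence there is a constant~$c_j\in\{0,1\}$ such that
\begin{equation}\label{eq:copy}
X_i(k)=X_j(k+1)\oplus c_j
\end{equation}
for all~$k\geq 0$ and every control sequence.

\section{Main Results}\label{sec:main}

\subsection{Sufficient Condition for Observability}

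In this notation the two properties of~\cite{WM} read as follows.

\begin{definition}
The BCN has \emph{Property~$P_1$} if each SV that is not directly observable points to some SV.
\end{definition}

\begin{definition}
The BCN has \emph{Property~$P_2$} if, for each cycle~$C$ of~$G$ with no directly observable node, some node of~$C$ points to a node outside~$C$.
\end{definition}

The next result is~\cite[Thm.~1]{WM}, with an explicit time interval.

\begin{theorem}\label{thm:main}
If the BCN~\eqref{eq:bcn} has Properties~$P_1$ and~$P_2$, then it is observable on~$[0,n-m]$.
\end{theorem}

{\sl Proof of Thm.~\ref{thm:main}.}
Call an SV~$v$ \emph{visible} if there is a chain~$v=v_0\mapsto\dots\mapsto v_d$, with~$d\geq0$, that ends at a directly observable node. Let~$H$ be the set of SVs that are not visible. No node of~$H$ is directly observable, and nodes of~$H$ point only to nodes of~$H$.

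Suppose that~$H\neq\emptyset$. Using~$P_1$, choose for each~$v\in H$ a node~$s(v)\in H$ with~$v\mapsto s(v)$. At most one node points to any given node, so~$s$ is injective, and hence is a permutation of~$H$. Let~$C$ be a cycle of this permutation. It is also a cycle of~$G$, so~$P_2$ gives~$v\in C$ and~$w\notin C$ with~$v\mapsto w$. Since~$w\in H$, we have~$w=s(u)$ for some~$u\in H$. Both~$u$ and~$v$ point to~$w$, so~$u=v$ and~$w=s(v)\in C$. This is a contradiction.

Thus every~$X_i$ is visible. Take a shortest chain from~$X_i$ to a directly observable node~$X_j$. The~$d$ nodes before~$X_j$ are distinct and not directly observable, so~$d\leq n-m$. Applying~\eqref{eq:copy} along the chain gives~$X_i(0)=Y_j(d)\oplus b$ for a constant~$b$, whatever the control sequence. Hence~$Y(0),\dots,Y(n-m)$ determine~$X(0)$.~\done

\medskip

The interval in Thm.~\ref{thm:main} cannot be shortened in general.

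\begin{example}
Let~$1\leq m<n$, let~$X_i(k+1)=X_{i+1}(k)$ for~$i<n$, and let~$X_n(k+1)=U_1(k)$. Then~$X_n\mapsto\dots\mapsto X_1$ and~$G$ has no cycles, so~$P_1$ and~$P_2$ hold. Flipping~$X_n(0)$ changes only~$X_{n-k}$ at time~$k<n$, so no output changes before time~$n-m$.~\done
\end{example}

\subsection{Observer Design}

The proof of Thm.~\ref{thm:main} is now complete, and nothing below is needed for it. We show that it also yields the observer of~\cite{WM}. Let~$d_i$ be the number of arrows in a shortest chain from~$X_i$ to a directly observable node.

\begin{corollary}\label{cor:obs}
Let the BCN~\eqref{eq:bcn} have Properties~$P_1$ and~$P_2$. Given the relation~$\mapsto$ and the constants in~\eqref{eq:copy}, $O(n)$ operations suffice to compute, for all~$i\in[1,n]$, the delay~$d_i$, an index~$j_i\in[1,m]$ and a bit~$b_i$ such that
\begin{equation}\label{eq:obs}
X_i(k)=Y_{j_i}(k+d_i)\oplus b_i
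\end{equation}
for all~$k\geq0$ and every control sequence.
\end{corollary}

{\sl Proof of Corollary~\ref{cor:obs}.}
Set~$(j_i,d_i,b_i):=(i,0,0)$ for~$i\leq m$, and run a breadth-first search from these~$m$ nodes against the arrows~$\mapsto$. When a new node~$X_i$ is reached through~$X_i\mapsto X_\ell$, set
\[
(j_i,d_i,b_i):=(j_\ell,\;d_\ell+1,\;b_\ell\oplus c_\ell).
\]
By~\eqref{eq:copy}, this preserves~\eqref{eq:obs}. Every SV is visible, so the search reaches each one, along a shortest chain. There are at most~$n$ arrows to examine.~\done

\medskip

The search can leave each node along at most one arrow. Its~$m$ trees are therefore disjoint paths that end at~$X_1,\dots,X_m$ and cover all the SVs. This is a decomposition into observed paths as in~\cite[Prop.~1]{WM}, obtained here as a consequence of the proof.

The observer~\eqref{eq:obs} recovers~$X(0)$ by time~$\max_i d_i$. This is never later than for the Disjoint-Path Observer of~\cite{WM}, because that observer also reads each SV along some chain.

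\end{document}
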